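\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ACT}{\mathrm{ACT}}

\begin{document}
\title{Strongly Adaptive Dynamic Regret of OCELAD:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
OCELAD, due to Greenewald, Kelley, Oselio and Hero, averages online learners that run on dyadic time intervals. Its main theorem asserts that if each learner has low dynamic regret on its own interval, then the average has low dynamic regret on every interval. As printed, the theorem is false: the weights are normalized afresh in each round, and we show that this can cause linear regret with losses in $[0,1]$. The statement also omits a factor for the scale of the losses. We correct the weight update in one line, restore this factor, and prove the theorem with both constants halved, for arbitrary learners, comparators and convex losses of unknown scale. The proof consists of three short estimates and quotes no lemma. It also covers the unmodified algorithm when regret is measured in that algorithm's rescaled losses.
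\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} online learner that follows a moving target, such as a drifting distance metric, must decide how much of the past to trust. A long memory is best while the target is still, and a short one is best just after it jumps. A standard remedy is to run learners at many time scales and to weight them by their recent performance.

Greenewald, Kelley, Oselio and Hero \cite{gkoh} base their metric tracking method on such a scheme, called Online Convex Ensemble StrongLy Adaptive Dynamic Learning (OCELAD). Their main result \cite[Theorem 1]{gkoh} assumes that the learner on each dyadic interval $J$ has dynamic regret at most $C(1+\gamma(J))\sqrt{|J|}$, where $\gamma$ is the path length of the comparator. It concludes that on every interval $I=[q,s]$ the regret of OCELAD is at most
\begin{equation}\label{eq:claim}
8C(1+\gamma(I))\sqrt{|I|}+40\log(1+s)\sqrt{|I|}.
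\end{equation}

This paper gives a short proof of this result, after two corrections. The first concerns units. The proof in \cite{gkoh} assumes that the one-round regrets have a bound, which the algorithm need not know, and this bound must multiply the second term of \eqref{eq:claim}. The second concerns the algorithm. With the printed weight update, \eqref{eq:claim} fails even for losses in $[0,1]$, so the literal statement cannot be proved.

We give two repairs of the update. If the bound is known, it suffices to normalize by it. If it is not, we normalize by a running maximum and let no weight fall below its initial value. One proof handles both, with constants $4$ and $20$ in place of $8$ and $40$.

\subsection{Related Work}

The closest earlier argument, and the simplest we know, is the analysis of Strongly Adaptive Online Learning (SAOL) by Daniely, Gonen and Shalev-Shwartz \cite{dgs}, which assumes losses in $[0,1]$. The proof in \cite{gkoh} follows it. That proof extends the weights to intervals that have not begun or have already ended, bounds their total by induction, and deduces a regret bound on dyadic intervals. It then quotes a lemma of \cite{dgs} that splits any interval into two geometrically decreasing chains, and sums over each chain. A recent form of the last step uses at most two dyadic pieces of each length and loses a factor of $7$ \cite{aggarwal}.

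Other algorithms achieve a better logarithmic factor \cite{jun} or a better dependence on the path length \cite{zly,cutkosky,wzz}. Unknown loss scales have been handled by adaptive learning rates \cite{xie}, by such rates combined with corrected and skipped updates \cite{orseau}, and by restarts \cite{aggarwal}. These works obtain finer guarantees than \eqref{eq:claim} with more machinery, and we claim no improvement on their rates.

We keep the outline of \cite{dgs}. The multiplicative update, the cancellation in its total weight and the use of $\log(1+x)\geq x-x^2$ are standard \cite{blum,cms,gse}. Keeping weights above a floor is an idea of Herbster and Warmuth \cite{hw}. Our proof is simpler in three respects.
\begin{itemize}
\item Only active learners are counted, so the weights need no extension.
\item There is no covering lemma and no geometric series. We charge each round according to its distance from the ends of the interval, as in Whitney's decomposition of an open set \cite{whitney}. This leaves the sum $\sum_k 2/\sqrt{k}$ and loses a factor of $4$.
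\item An unknown scale costs one observation: because of the floor, the logarithms that we telescope are nonnegative.
\end{itemize}

Section \ref{sec:problem} fixes the setting, and Section \ref{sec:alg} gives the algorithm and its repairs. Section \ref{sec:regret} states the results and Section \ref{sec:conclusion} concludes. The entire proof of the theorem is in Appendix \ref{app:proof}. The counterexample, on which that proof does not depend, is in Appendix \ref{app:counter}.

\section{Nonstationary Online Learning}\label{sec:problem}

Let $\Theta$ be a convex subset of a normed space. In round $t=1,2,\dots$ a learner outputs a point of $\Theta$ and then observes a convex loss $\ell_t:\Theta\to\mathbb{R}$. Our statements hold for each realized sequence of losses and outputs, so these may be random or adversarial. Intervals are sets of consecutive integers, and logarithms are natural unless a base is shown.

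The dyadic intervals are
\[
\mathcal{I}=\bigl\{[k2^j,(k+1)2^j-1] : j\geq 0,\ k\geq 1\bigr\}.
\]
The shortest have length one, as in the proof and the experiments of \cite{gkoh}. Any two are nested or disjoint. Let $\ACT(t)$ be the set of those containing $t$, so that $|\ACT(t)|=\lfloor\log_2t\rfloor+1\leq t$. An ensemble consists of one learner for each $J\in\mathcal{I}$, which outputs $\theta_t(J)\in\Theta$ at the times $t\in J$.

\section{OCELAD}\label{sec:alg}

The learner on $J$ carries a weight $w_t(J)$, which in the first round of $J$ equals $\eta_J=\min\{1/2,|J|^{-1/2}\}$. With sums and maxima taken over $K\in\ACT(t)$, define the output, the one-round regrets and their size by
\begin{align}
\hat\theta_t&=\frac{\sum_K w_t(K)\theta_t(K)}{\sum_K w_t(K)},\label{eq:avg}\\
r_t(J)&=\frac{\sum_K w_t(K)\ell_t(\theta_t(K))}{\sum_K w_t(K)}-\ell_t(\theta_t(J)),\label{eq:r}\\
m_t&=\max_K|r_t(K)|.\nonumber
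\end{align}
We consider updates of the form
\begin{equation}\label{eq:update}
w_{t+1}(J)=\max\Bigl\{\kappa\eta_J,\ w_t(J)\Bigl(1+\eta_J\frac{r_t(J)}{b_t}\Bigr)\Bigr\}
\end{equation}
for $J\in\ACT(t)$, where $b_t\geq m_t$ and $0/0=0$. All weights stay positive. The \emph{printed rule} of \cite{gkoh} is $\kappa=0$, $b_t=m_t$. The two repairs are as follows.
\begin{itemize}
\item \emph{Rule A (known scale).} Take $\kappa=0$ and $b_t=b$, a constant upper bound on the $m_t$.
\item \emph{Rule B (unknown scale).} Take $\kappa=1$ and $b_t=\max_{\tau\leq t}m_\tau$.
\end{itemize}
Rule A is the SAOL update applied to $\ell_t/b$. Rule B, like the printed rule, has no tuning parameter, accepts unbounded losses, and is unchanged when all losses are multiplied by a positive constant. It is shown in Algorithm \ref{alg}.

\begin{algorithm}[htb]
\caption{OCELAD with Rule B}\label{alg}
\begin{algorithmic}[1]
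\FOR{$t=1,2,\dots$}
\STATE Set $w_t(J)=\eta_J$ for each $J\in\mathcal{I}$ that begins at $t$.
\STATE Output the average $\hat\theta_t$ in \eqref{eq:avg}.
\STATE Observe $\ell_t$, pass it to the learners, and compute \eqref{eq:r}.
\STATE Apply \eqref{eq:update} with $\kappa=1$ and $b_t=\max_{\tau\leq t}m_\tau$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Strongly Adaptive Dynamic Regret}\label{sec:regret}

For a comparator sequence $u_1,u_2,\ldots\in\Theta$, the dynamic regret and the path length on an interval $I$ are
\begin{align*}
R(I)&=\sum_{t\in I}\bigl(\ell_t(\hat\theta_t)-\ell_t(u_t)\bigr),\\
\gamma(I)&=\sum_{t\in I}\|u_{t+1}-u_t\|.
\end{align*}

\begin{theorem}[Dynamic Regret on Every Interval]\label{thm:main}
Fix any comparator sequence and any $C>0$. Suppose that for each $J\in\mathcal{I}$,
\begin{equation}\label{eq:base}
\sum_{t\in J}\bigl(\ell_t(\theta_t(J))-\ell_t(u_t)\bigr)\leq C(1+\gamma(J))\sqrt{|J|}.
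\end{equation}
Then OCELAD with Rule A or Rule B satisfies
\begin{equation}\label{eq:main}
R(I)\leq\bigl(4C(1+\gamma(I))+20\,b_s\log(1+s)\bigr)\sqrt{|I|}
\end{equation}
on every interval $I=[q,s]$ with $1\leq q\leq s$.
\end{theorem}

Appendix \ref{app:proof} gives the proof. It uses \eqref{eq:base} only for $J\subseteq I$, so a finite horizon needs no separate treatment.

Inequality \eqref{eq:claim} follows as written whenever $b_s\leq2$, for example under Rule B with losses in $[-1,1]$. More generally, the appendix of \cite{gkoh} assumes $m_t<1/c_\rho$ for an unknown $c_\rho>0$, and Rule B then has $b_s<1/c_\rho$. The same factor $1/c_\rho$ appears at the end of the proof of \cite[Lemma 2]{gkoh}, but is not carried into the theorem.

Some such factor is needed under all three rules. Take $\Theta=[-1,1]$, $\ell_t(\theta)=\Lambda\theta$ and $u_t=0$. Let the learner on $[2,3]$ output $1$ and then $-1$, and let all others output $0$. Every learner has zero regret. The two weights at time $2$ are equal, so $R([2,2])=\Lambda/2$, which is arbitrarily large.

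The theorem also identifies what the unmodified algorithm guarantees.

\begin{corollary}[Printed Rule: Rescaled Losses]\label{cor:printed}
Run OCELAD with the printed rule. Put $\tilde\ell_t=\ell_t/m_t$ if $m_t>0$, and $\tilde\ell_t=\ell_t$ otherwise. If \eqref{eq:base} holds for the losses $\tilde\ell_t$, then the regret in those losses satisfies \eqref{eq:main} with $b_s=1$, and hence is at most \eqref{eq:claim}.
\end{corollary}

Indeed, given the learners' outputs, the printed rule applied to $\ell_t$ produces the same weights as Rule A with $b=1$ applied to $\tilde\ell_t$. For the original losses there is no sublinear bound.

\begin{proposition}[Printed Rule: Linear Regret]\label{prop:counter}
There are affine losses $\ell_t:[0,1]\to[0,1]$ and an ensemble satisfying \eqref{eq:base} with $C=1$ for every comparator, such that against $u_t\equiv0$ the printed rule has
\[
R([1,T])\geq T/64-1
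\]
for every positive multiple $T$ of $8$.
\end{proposition}

This is proved in Appendix \ref{app:counter}. Since $\gamma=0$, it contradicts \eqref{eq:claim} for large $T$. The step that fails in \cite{gkoh} is the last one in the proof of Lemma 2, where an upper bound on $\sum_t r_t(J)/m_t$ is converted into one on $\sum_t r_t(J)$. The terms have both signs, so an upper bound on $m_t$ does not permit this.

\section{Conclusion}\label{sec:conclusion}

With a corrected weight update, OCELAD has the strongly adaptive dynamic regret proposed for it, and an elementary proof gives this without knowledge of the loss scale. The result treats the learners as black boxes, so it applies to any metric learning ensemble that satisfies \eqref{eq:base}.

Our counterexample uses an artificial ensemble and does not bear on the experiments of \cite{gkoh}. We have not determined whether the printed rule has low regret with the particular mirror descent ensemble used there.

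\appendices

\section{OCELAD - Proof of the Regret Bound}\label{app:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $I=[q,s]$, and write $v_t(J)=w_t(J)/\eta_J$. This equals $1$ in the first round of $J$.

\emph{1) No weight is large.} By \eqref{eq:update},
\[
v_{t+1}(J)\leq1+v_t(J)+w_t(J)r_t(J)/b_t .
\]
By \eqref{eq:r}, the last term sums to zero over $\ACT(t)$. Put $V_t=\sum_{J\in\ACT(t)}v_{t+1}(J)$ and $V_0=0$. Each $v_t(J)$ is either an initial value $1$ or a term of $V_{t-1}$, so
\[
V_t\leq V_{t-1}+2|\ACT(t)|\leq V_{t-1}+2t.
\]
Hence $v_{t+1}(J)\leq t(t+1)$ for all $t\in J$.

\emph{2) No learner is far ahead of the average.} Fix a dyadic $J\subseteq I$, drop it from the notation, and set $b_0=b_1$. For $t\in J$ we have $b_t\log v_t\geq b_{t-1}\log v_t$: under Rule A the normalizer is constant, and under Rule B it is nondecreasing and $v_t\geq1$. Since $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, and $|r_t|\leq b_t\leq b_s$, the update gives
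\begin{align*}
b_t\log v_{t+1}-b_{t-1}\log v_t&\geq b_t\log(1+\eta r_t/b_t)\\
&\geq\eta r_t-\eta^2b_s.
\end{align*}
Summed over $t\in J$, the left side telescopes, and by Step 1 it is at most $b_s\log(s^2+s)$. Therefore
\begin{align}
\sum_{t\in J}r_t&\leq b_s\Bigl(\eta|J|+\frac{\log(s^2+s)}{\eta}\Bigr)\nonumber\\
&\leq5b_s\log(1+s)\sqrt{|J|},\label{eq:meta}
\end{align}
using $\eta|J|\leq\sqrt{|J|}$, $1/\eta\leq2\sqrt{|J|}$ and $es^2\leq(1+s)^3$. By convexity, $\ell_t(\hat\theta_t)-\ell_t(\theta_t(J))\leq r_t$. Adding \eqref{eq:base} to \eqref{eq:meta} and using $\gamma(J)\leq\gamma(I)$, we get $R(J)\leq H\sqrt{|J|}$, where
\[
H=C(1+\gamma(I))+5b_s\log(1+s).
\]

\emph{3) Rounds far from the ends of $I$ cost little.} The maximal dyadic subintervals of $I$ partition it. Let $J_t$ be the one containing $t$. Its parent, the aligned block of length $2|J_t|$ that contains it (possibly starting at $0$), does not lie in $I$. The parent thus contains $q-1$ or $s+1$ as well as $t$, so
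\[
2|J_t|\geq\min\{t-q+1,\ s+1-t\}.
\]
In increasing order, these distances are $1,1,2,2,\dots$, so the $k$th round in that order has $|J_t|\geq k/4$. Spreading each bound $H\sqrt{|J|}$ evenly over the rounds of $J$ gives
\[
R(I)\leq\sum_{t\in I}\frac{H}{\sqrt{|J_t|}}\leq\sum_{k=1}^{|I|}\frac{2H}{\sqrt{k}}\leq4H\sqrt{|I|},
\]
which is \eqref{eq:main}.
\end{proof}

\section{Linear Regret of the Printed Rule}\label{app:counter}

The printed rule reacts to a tiny loss as strongly as to a large one. We use tiny losses to hold down the weights of the good learners.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let
\[
\ell_t(\theta)=\begin{cases}\theta&\text{if $8$ divides $t$,}\\ 2^{-t}(1-\theta)&\text{otherwise.}\end{cases}
\]
Learners on intervals of length one output $1$. All other learners, which we call long, output $0$. Each learner has total loss at most $1$ and the losses are nonnegative, so \eqref{eq:base} holds with $C=1$ for every comparator.

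The output $\hat\theta_t$ is the share of the total weight held by the learner on $[t,t]$, whose weight is $1/2$. For $t\geq2$, the printed rule multiplies the weight of each active long learner by $1+\eta_Jy_t$ if $8$ divides $t$, and by $1-\eta_Jy_t$ otherwise, where
\[
y_t=\frac{\hat\theta_t}{\max\{\hat\theta_t,1-\hat\theta_t\}}\leq1.
\]

We show by induction that $\hat\theta_t\geq1/8$, starting from $\hat\theta_1=1$. If this holds before time $t$, then $y_\tau\geq1/7$ for $2\leq\tau<t$. In the history of a long learner $J\in\ACT(t)$, every increase of the weight except possibly the last is followed by seven decreases, and
\[
(1+\eta_J)(1-\eta_J/7)^7\leq e^{\eta_J}e^{-\eta_J}=1.
\]
Hence $w_t(J)\leq(1+\eta_J)\eta_J\leq\frac32\eta_J$. At most one learner of each length is active, so the long learners have total weight at most
\[
\frac32\Bigl(\frac12+\sum_{j\geq2}2^{-j/2}\Bigr)=\frac32\Bigl(\frac32+\frac1{\sqrt2}\Bigr)<\frac72.
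\]
Thus $\hat\theta_t\geq\frac12/(\frac12+\frac72)=\frac18$, which completes the induction.

The algorithm therefore loses at least $1/8$ in each of $T/8$ rounds, while the comparator $0$ loses at most $\sum_t2^{-t}=1$ in total.
\end{proof}

\end{document}
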